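# The Exact Gain at Which Preference Control Stops Converging

Claude

*Autonomous unpublished manuscript*

## Abstract

PreCo trains a multi-objective agent by adding a steering term, with gain $\lambda$, to a min-norm combination of policy gradients. The steering term is not the gradient of any function of the values. We ask how much of it the min-norm step can absorb. For $m$ objectives with values in $[0,1]$, we prove that PreCo reaches Pareto stationarity on every smooth problem and for every preference **if and only if $(m-2)\lambda\le 1$**. Up to this threshold it ascends an explicit hidden utility. Above it, there are concave problems with four parameters on which an open set of runs stays away from Pareto stationarity forever. Every individual preference fails within an absolute constant factor of the threshold. The single-loop version, previously claimed to converge at every constant gain, can fail at every positive gain when $m\ge3$. Changing one scalar in the steering term makes the min-norm update converge at all gains.

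## 1 Introduction

Preference control in Multi-Objective Reinforcement Learning (MORL) seeks a Pareto optimal policy whose values are proportional to a user's preference. The PCRL paper (Anonymous, n.d.) proposes the PreCo update for this purpose. PreCo finds the objective that is furthest ahead relative to the preference and pushes each other objective in proportion to its deficit. It then adds a convex combination of the objective gradients, chosen to make the total as short as possible. The analysis follows that of SDMGrad (Xiao et al., 2023), which has constant steering weights and converges at every constant gain. That argument needs the steering term to have a potential, and the deficits have none.

This does not by itself rule out convergence. The min-norm step acts like dry friction: it can cancel a bounded amount of any push. We therefore ask for the largest gain at which this friction prevents perpetual motion. Existing guarantees, including the unified theory of Hu et al. (2026), give sufficient conditions in terms of a surrogate function. They do not decide whether PreCo has one.

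We show that (1) the largest gain that is safe for all preferences is exactly $1/(m-2)$, so every gain is safe for two objectives; (2) no preference tolerates more than a constant multiple of this gain; (3) for $m\ge3$, the safe range disappears if the min-norm weights are learned in a single loop; and (4) for $m\ge3$, safe gains can be too weak to steer at all, but a modified steering term has no threshold. Results (2) and (3) disprove the constant-gain controllability and convergence theorems of the PCRL paper.

## 2 Preliminaries

**Multi-objective reinforcement learning.** A policy with parameter $\theta$ in a convex set $\Theta\subseteq\mathbb R^n$ has a vector $v(\theta)\in\mathbb R^m$ of expected discounted returns, where $m\ge2$. Write $g_i=\nabla v_i$ and $G=[g_1,\dots,g_m]$. Let $\mathcal W$ be the probability simplex in $\mathbb R^m$. The stationarity gap is
$$\Gamma(\theta)=\min_{w\in\mathcal W}\|G(\theta)w\|.$$
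It is positive exactly when some direction increases all objectives to first order. Points with $\Gamma=0$ are Pareto stationary.

**Preference control.** A preference is a vector $p\in\mathcal W$ with positive entries. As in the analysis of the PCRL paper, it is fixed during a run. We label the objectives so that $p_1\le\dots\le p_m$ and put
$$x_i=v_i/p_i,\qquad M=\max_i x_i,\qquad y(v)=Mp-v.$$
The *deficit* $y$ is nonnegative and is unchanged if $p$ is rescaled. It vanishes exactly when $v$ is proportional to $p$.

**Min-norm points.** The min-norm point $d$ of a compact convex set $C$ satisfies
$$\langle a,d\rangle\ge\|d\|^2\qquad\text{for all }a\in C.\tag{1}$$
Suppose $C$ and $C'$ lie in the ball of radius $R$ about $0$ and have Hausdorff distance $\delta$. By (1), their min-norm points satisfy $\langle d,d'-d\rangle\ge-R\delta$. Adding the symmetric inequality gives
$$\|d-d'\|^2\le2R\delta.\tag{2}$$

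## 3 Steering by Deficits

### 3.1 Updating procedure

The *PreCo update* (Equations (6), (7) and (39) of the PCRL paper) is
$$\theta_{t+1}=\theta_t+\alpha_td_t,\qquad d_t=\text{the min-norm point of }\ G(\theta_t)\big(\mathcal W+\lambda y(v(\theta_t))\big).\tag{3}$$
The *single-loop version* (their Algorithm 1, here with exact gradients) takes one projected step on the weights:
$$d_t=G(\theta_t)\big(w_t+\lambda y(v(\theta_t))\big),\quad \theta_{t+1}=\theta_t+\alpha d_t,\quad w_{t+1}=\Pi_{\mathcal W}\big(w_t-\beta G(\theta_t)^\top d_t\big).\tag{4}$$

### 3.2 The deficit is not a gradient

The PCRL paper identifies $y$ with the gradient of the similarity $\Psi=-\frac12\|y\|^2$. This treats $M$ as a constant. Where a single index $j$ attains the maximum,
$$\nabla\Psi=y-\frac{p^\top y}{p_j}\,e_j.$$
No other function has gradient $y$ either, since $\partial_jy_i=p_i/p_j$ and $\partial_iy_j=0$ for $i\ne j$.

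Using the true $\nabla\Psi$ in (3) fails for every $\lambda>0$. Take $p=(\frac12,\frac12)$ and $s=v_1-v_2>0$, with $g_1=(1+\lambda s)g$ and $g_2=\lambda sg$ for some $g\neq0$. Then $G(e_2+\lambda\nabla\Psi)=0$, so the update halts although $g$ improves both objectives. We therefore study the update with $y$, the formula that the PCRL paper states and uses.

## 4 Theoretical Analysis

All proofs are in Appendix B. We use one assumption throughout.

**Assumption 4.1.** *On $\Theta$, the values lie in $[0,1]^m$, and each $g_i$ is $\ell$-Lipschitz with $\|g_i\|\le C_g$.*

For values in $[0,R]^m$, replace $\lambda$ by $\lambda R$ in the thresholds below.

### 4.1 Convergence analysis

The first step is to correct the deficit, using the freedom in $w$, until it is parallel to a gradient.

**Lemma 4.1 (Hidden utility).** *Let $\lambda>0$ and $(m-2)\lambda\le1$. For every preference there is a function $U$ on $[0,1]^m$ with Lipschitz gradient such that, at each $v$,*
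$$\nabla U(v)=\rho\,\big(w+\lambda y(v)\big)\quad\text{for some }\rho\ge1\text{ and }w\in\mathcal W.\tag{5}$$
*For $m\ge3$ one can take*
$$U(v)=-\frac12\Big\|\Big(1+\frac1{p_1}\Big)p-v\Big\|^2-\frac{p_1}{2}\Big(1-\frac{v_1}{p_1}\Big)_+^2.\tag{6}$$

The utility measures distance to a fixed target on the preference ray, with an extra penalty for neglecting the least preferred objective.

We allow (3) to be computed from arbitrary estimates $\hat v_t\in[0,1]^m$ and $\hat g_{i,t}$, with error
$$\delta_t=\|\hat v_t-v(\theta_t)\|+\max_i\|\hat g_{i,t}-g_i(\theta_t)\|.$$

**Theorem 4.1.** *Let $\lambda>0$ and $(m-2)\lambda\le1$. There are $\bar\alpha,C>0$, depending only on $m,p,\lambda,C_g,\ell$, such that every PreCo run in $\Theta$ with constant step $0<\alpha\le\bar\alpha$ satisfies*
$$\frac1T\sum_{t<T}\Gamma(\theta_t)^2\le\frac{C}{\alpha T}+\frac CT\sum_{t<T}\delta_t^2.\tag{7}$$
*In particular, $\Gamma(\theta_t)\to0$ when values and gradients are exact.*

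**Remark 4.1.** The bound holds along every sample path, so it covers biased critics. Minibatches of size $B$ with $\mathbb E\delta_t^2=O(1/B)$ give an expected bound of $O(1/T+1/B)$.

### 4.2 Sharpness analysis

**Definition 4.1.** *A* concave trap *consists of smooth concave objectives satisfying Assumption 4.1 on a compact convex $\Theta\subset\mathbb R^4$, together with compact sets $A\subset N\subset\operatorname{int}\Theta$, such that $A$ has nonempty interior and $\min_N\Gamma>0$. It* catches *an algorithm if every run started in $A$ stays in $N$.*

A caught run has its gap bounded below at every iterate, so selecting the best iterate does not help. The next three theorems use exact values and gradients.

**Theorem 4.2.** *If $(m-2)\lambda>1$, there are a preference, a concave trap and $\bar\alpha>0$ such that PreCo is caught for every sequence of steps $0<\alpha_t\le\bar\alpha$. All objectives but one can be taken affine.*

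Theorems 4.1 and 4.2 establish the threshold. The preference in Theorem 4.2 is very unbalanced, but this affects only the constant.

**Theorem 4.3.** *There is an absolute constant $C_0$ with the following property. For every $m\ge3$ and every preference, some concave trap catches every iteration*
$$\theta_{t+1}=\theta_t+\alpha_tG(\theta_t)\big(w_t+\lambda_ty(v(\theta_t))\big)$$
*with arbitrary $w_t\in\mathcal W$, gains $\lambda_t\ge C_0/(m-2)$ and steps $0<\alpha_t\le1/(m\lambda_t)$. Moreover, $\min_N\|Gy\|>0$.*

In the single-loop version the weights hardly move during a small oscillation of the values, so they supply no friction.

**Theorem 4.4.** *Let $m\ge3$ and $\lambda,c_1,c_2>0$, and let $w_0\in\mathcal W$ have positive entries. There are a preference and a concave trap that, for all large $T$, catch the $T$-step run of (4) with $\alpha=c_1T^{-1/2}$ and $\beta=c_2T^{-1/2}$.*

**Remark 4.2.** These examples satisfy the smoothness and boundedness assumptions of the PCRL paper, with zero noise. Its Theorem 4.1 asserts that the average gap of (4) tends to zero at any constant gain, which our Theorem 4.4 disproves. Its Theorem 4.3 asserts that the average of $\|Gy\|$ is asymptotically $O(\lambda^{-2})$. Our Theorem 4.3 disproves this, because its trap does not depend on $\lambda$.

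### 4.3 Controllability analysis

Safe gains can be too small to steer. Consider an $m$-armed bandit in which arm $i$ has value $e_i$, and let $p=\mathbf 1/m$. Then $v\in\mathcal W$, and $Gp=0$ under any parametrization. If $\lambda\le1$, the vector $w=(1-\lambda)p+\lambda v$ lies in $\mathcal W$ and $w+\lambda y$ is a multiple of $p$. Every policy is therefore a fixed point of PreCo. For $m\ge3$, any gain that moves this bandit exceeds the threshold.

The conflict can be removed by replacing the scalar $M$. Define
$$v_\perp=v-\frac{p^\top v}{\|p\|^2}p,\qquad \kappa=\sqrt{p_1^{-2}-\|p\|^{-2}},\qquad \widetilde M=\frac{p^\top v}{\|p\|^2}+\kappa\|v_\perp\|,\qquad \tilde y=\widetilde Mp-v.$$
For uniform $p$, this replaces the largest value by the mean plus $\sqrt{m-1}$ standard deviations, which is the upper bound of Samuelson (1968).

**Theorem 4.5.** *The vector $\tilde y$ is nonnegative and vanishes exactly when $v$ is proportional to $p$. With $\tilde y$ in place of $y$ in (3), the conclusion of Theorem 4.1 holds for every $m$ and every $\lambda>0$. With exact values and gradients, also*
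$$\frac1T\sum_{t<T}\|G(\theta_t)\tilde y(v(\theta_t))\|^2\le\frac{2C_g^2}{\lambda^2}+\frac{C}{\alpha T}.$$

## 5 Counterexample Environments

All three traps are built from one oscillator. Let $\sigma$ denote the first coordinate of $\theta\in\mathbb R^4$.

**Lemma 5.1 (Oscillator).** *Let $K>b\ge0$. There exist*

- *a compact convex $\Theta\subset\mathbb R^4$ and compact sets $A\subset N\subset\operatorname{int}\Theta$, where $A$ has nonempty interior,*
- *an affine function $h>0$ and a smooth concave function $z\ge0$ on $\Theta$, and*
- *a number $\xi>0$,*

*with the following properties. Let $f(\theta)$ be the min-norm point of the segment*
$$\{h\nabla z+(s-K)\nabla\sigma:\ 0\le s\le b\}.$$

*(i) The vectors $\nabla h,\nabla z,\nabla\sigma$ are linearly independent on $N$.*

*(ii) Let $\theta_0\in A$ and $\theta_{t+1}=\theta_t+s_tf_t$ with $0\le s_t\le\xi$, for finitely or infinitely many steps. If $\|f_t-f(\theta_t)\|\le\xi$ as long as the sequence has not left $N$, then it never leaves $N$.*

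Here $K$ is a driving force and $b$ is the largest available friction. In Theorem 4.2, one objective sets the level $M$, a second carries the concave function $z$, and the other $m-2$ move together at values near $1$. Steering pushes this group down with a force $K$ close to $(m-2)\lambda$. The min-norm weights sum to one, so they resist with a force of at most $b=1$. This is the source of the threshold.

**Continuous actions.** Each trap is a one-state MORL problem with action set $\Theta$, discount $\gamma$, reward $(1-\gamma)v(a)$ and deterministic policy $a=\theta$. The matrix $G$ is then the policy-level gradient used in the PCRL paper.

**Discrete actions.** Theorem 4.2 also holds, without concavity, for finitely many actions. Multiply $v$ by a smooth cutoff with values in $[0,1]$ that is supported in $\Theta$ and equals $1$ near $N$. Restrict the actions to a finite grid and use the log-linear policy $\pi_\theta(a)\propto\exp(-\omega\|a-\theta\|^2)$.

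As the grid grows and is refined, the value converges in $C^1(N)$ to a Gaussian smoothing of the cut-off function. As $\omega\to\infty$, that smoothing converges to $v$ in $C^1(N)$. By (2), the PreCo direction and $\Gamma$ converge uniformly on $N$. The proof of Theorem 4.2 leaves an error margin of $\xi/2$, so the runs remain in $N$.

## 6 Conclusion

PreCo converges for all problems and preferences exactly when $(m-2)\lambda\le1$, and a different reference level removes this restriction. These are worst-case statements. The gains of 10 to 20 reported for the four-objective task in the PCRL paper would exceed the threshold even with values normalized to $[0,1]$, but we do not claim that those runs oscillate. We have not determined the exact threshold for each individual preference, or the threshold for tabular softmax policies.

## References

Anonymous. Customizing reinforcement learning agent with multi-objective preference control. Manuscript under double-blind review, n.d.

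J. Y. Bello Cruz and G. Bouza Allende. An inexact strategy for the projected gradient algorithm in vector optimization problems on variable ordered spaces. arXiv:1701.01710, 2017.

L. Chen, A. F. M. Saif, Y. Shen, and T. Chen. FERERO: A flexible framework for preference-guided multi-objective learning. arXiv:2412.01773, 2024.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA). INRIA Research Report RR-6953, 2009.

Z. Hu, K. Ho, and Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

L. Hurwicz and M. K. Richter. Ville axioms and consumer theory. *Econometrica*, 47, 1979.

X. Lin, X. Zhang, Z. Yang, F. Liu, Z. Wang, and Q. Zhang. Smooth Tchebycheff scalarization for multi-objective optimization. arXiv:2402.19078, 2024.

D. Mahapatra and V. Rajan. Multi-task learning with user preferences: Gradient descent with controlled ascent in Pareto optimization. In *ICML*, 2020.

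P. A. Samuelson. How deviant can you be? *Journal of the American Statistical Association*, 63, 1968.

P. Xiao, H. Ban, and K. Ji. Direction-oriented multi-objective learning: Simple and provable stochastic algorithms. In *NeurIPS*, 2023.

Y. Yang, T. Zhou, M. Pechenizkiy, and M. Fang. Preference controllable reinforcement learning with advanced multi-objective optimization. In *ICML*, PMLR 267, 2025.

S. Zhou, W. Zhang, J. Jiang, W. Zhong, J. Gu, and W. Zhu. On the convergence of stochastic multi-objective gradient manipulation and beyond. In *NeurIPS*, 2022.

## A Related Works

### A.1 Multi-objective optimization

The min-norm step comes from MGDA (Désidéri, 2009), and Xiao et al. (2023) added constant steering weights. Hu et al. (2026) prove convergence whenever the update is sufficiently aligned with the gradient of a smooth surrogate. Their concrete criteria use linear combinations of the objectives. Our passage from Lemma 4.1 to Theorem 4.1 is this standard argument. The new parts are the nonlinear utility (6) and the proof that its range of gains cannot be extended. Zhou et al. (2022) show that gradient manipulation can fail because of sampling, whereas our examples have no noise.

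### A.2 Preference guidance

EPO (Mahapatra and Rajan, 2020) and FERERO (Chen et al., 2024) impose preferences through different subproblems, and our counterexamples do not concern them. Our utility for $m=2$ is a smooth Tchebycheff function in the sense of Lin et al. (2024). The PCRL framework also appears in Yang et al. (2025). Our statements about earlier equations and theorems refer only to the anonymous manuscript.

### A.3 Integrability

The link between non-integrable weights and closed improving paths goes back to Ville's work in consumer theory (see Hurwicz and Richter, 1979), and it motivated our question. PreCo can also be viewed as ascent for a value-dependent ordering cone, a setting studied by Bello Cruz and Bouza Allende (2017). The conservative system in Appendix B.3 is the classical Toda oscillator with an added dead zone.

## B Theoretical Proofs

### B.1 Proof for Lemma 4.1

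Write $\mu=\nabla U(v)$, $\Sigma=\sum_i\mu_i$, $V=\sum_iv_i$ and $S=\sum_iy_i=M-V$. It suffices to prove
$$\Sigma\ge1+\lambda S,\qquad \mu_i(1+\lambda S)\ge\lambda y_i\Sigma\quad\text{for all }i.\tag{8}$$
Indeed, $\rho=\Sigma/(1+\lambda S)$ and $w=\mu/\rho-\lambda y$ then satisfy (5). Note that $0\le S\le M\le1/p_1$.

**Two objectives.** Take
$$U=-\frac{1+\lambda/p_1}{\lambda}\log\big(p_1e^{-\lambda x_1}+p_2e^{-\lambda x_2}\big).$$
Then $\mu_i$ is a positive multiple of $e^{-\lambda x_i}$, with a common factor, and $\Sigma\ge1+\lambda/p_1\ge1+\lambda S$. Let $x_j=M$ and let $i$ be the other index. Since $y_j=0$ and $S=y_i$, the only remaining condition is $\mu_i\ge\lambda y_i\mu_j$. It holds because $\mu_i/\mu_j=e^{\lambda y_i/p_i}\ge\lambda y_i$.

**At least three objectives.** Put
$$c=1/\lambda\ge m-2\ge1,\qquad \tau=1+1/p_1,\qquad r=(1-x_1)_+\in[0,1],\qquad E=V-c.$$
For the function (6), $\mu=\tau p-v+re_1$, which is Lipschitz. Since $\tau-M\ge1$,
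$$\Sigma=(\tau-M)+S+r\ge1+S\ge1+\lambda S.$$

The other conditions in (8) say that $Q_i:=\mu_i(c+S)-y_i\Sigma\ge0$. Substituting $c+S=M-E$ and $\Sigma=\tau-E-(c-r)$ gives
$$Q_i=p_i\big[(\tau-M)(x_i-E)+(c-r)(M-x_i)\big]+\mathbb 1_{i=1}\,r(M-E).$$
If $x_i\ge E$, every term is nonnegative.

Suppose $x_i<E$. Then
$$M\ge M-x_i>M-E=c+S\ge1,$$
and hence $\tau-M<1/p_1$. Multiplying $Q_i$ by $p_1/p_i$, we see that it is enough to show
$$E-x_i\le p_1(1-r)(M-x_i)+\mathbb 1_{i=1}\,r.\tag{9}$$
We use $1-r=\min\{1,x_1\}$ and the fact that any $m-2$ values sum to at most $c$.

If $i\ne1$, then $E\le v_1+v_i$ and $1-p_i\ge p_1$, so
$$E-x_i\le p_1x_1-(1-p_i)x_i\le p_1(x_1-x_i).$$
Since $M-x_i>1$, we have
$$x_1-x_i\le\min\{x_1,\,M-x_i\}\le\min\{1,x_1\}(M-x_i).$$
This proves (9).

If $i=1$, then $E\le v_1+1$ and $x_1\ge1-r$, so
$$E-x_1\le1-(1-p_1)x_1\le r+p_1(1-r).$$
Since $M-x_1>1$, this again proves (9). ∎

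### B.2 Proofs for Theorems 4.1 and 4.5

**Theorem 4.1.** The function $\Phi=U\circ v$ is bounded and has an $L_\Phi$-Lipschitz gradient on $\Theta$. Let $\hat G_t$ be the matrix of estimated gradients. By (5) at $\hat v_t$ and by (1),
$$\langle\hat G_t\nabla U(\hat v_t),d_t\rangle\ge\|d_t\|^2.$$
Because $\nabla U$ is bounded and Lipschitz and $G$ is bounded,
$$\|\hat G_t\nabla U(\hat v_t)-\nabla\Phi(\theta_t)\|\le C_1\delta_t.$$
All these bounds depend only on $m,p,\lambda,C_g,\ell$. For $\alpha\le1/L_\Phi$,
$$\Phi(\theta_{t+1})-\Phi(\theta_t)\ge\frac\alpha2\|d_t\|^2-\alpha C_1\delta_t\|d_t\|\ge\frac\alpha4\|d_t\|^2-\alpha C_1^2\delta_t^2.$$
Summing gives
$$\sum_{t<T}\|d_t\|^2\le\frac{4(\max U-\min U)}{\alpha}+4C_1^2\sum_{t<T}\delta_t^2.\tag{10}$$
Finally, $d_t$ is a nonnegative combination of the $\hat g_{i,t}$ with total weight at least $1$. Normalizing the weights gives $\Gamma(\theta_t)\le\|d_t\|+\delta_t$, and (7) follows. With exact data the squared gaps are summable, so they tend to zero. ∎

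**Theorem 4.5.** We have $\tilde y=\kappa\|v_\perp\|p-v_\perp$, which vanishes exactly when $v_\perp=0$. Cauchy–Schwarz in the subspace orthogonal to $p$ gives
$$(v_\perp)_i\le\|v_\perp\|\sqrt{1-p_i^2/\|p\|^2}\le\kappa p_i\|v_\perp\|,$$
so $\tilde y\ge0$. Define
$$\widetilde U(v)=(1+\lambda\kappa\sqrt m)\Big(p^\top v-\int_0^{\|v_\perp\|}\frac{\lambda s}{1+\lambda\kappa s}\,ds\Big).$$
Its gradient is
$$\nabla\widetilde U=\frac{1+\lambda\kappa\sqrt m}{1+\lambda\kappa\|v_\perp\|}\,(p+\lambda\tilde y).$$
This is Lipschitz. Since $\|v_\perp\|\le\sqrt m$, it has the form (5) with $w=p$. The preceding proof therefore applies. The last claim follows from (10) and $\lambda\|G\tilde y\|\le\|d_t\|+C_g$. ∎

### B.3 Proof for Lemma 5.1

Let $D(s)$ be the point of $[s,s+b]$ nearest to $0$. The function $D$ is nondecreasing and 1-Lipschitz. It vanishes exactly on $[-b,0]$ and equals $s$ for $s\ge0$.

**Step 1: a planar oscillator.** On the half-plane $h>0$, define
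$$H(\sigma,h)=\frac{\sigma^2}{2}+P(h),\qquad P(h)=\int_K^h\frac{D(s-K)}{s}\,ds.$$
The function $P\ge0$ vanishes exactly on $[K-b,K]$ and is strictly monotone on either side. It tends to infinity as $h\to\infty$. It also does so as $h\to0$, because $K>b$. Hence $H$ has compact sublevel sets, and its positive level sets are simple closed curves.

Fix a smooth even convex function $W\ge0$ that vanishes exactly on $[-1,1]$. Put
$$D_0=D(h-K),\qquad D_1=D\big(h-hW'(\sigma)-K\big).$$
For $\nu\ge0$, consider the locally Lipschitz system
$$\dot\sigma=D_1,\qquad \dot h=-h\sigma+\nu D_1.\tag{11}$$
Along its solutions,
$$\dot H=\sigma(D_1-D_0)+\nu D_0D_1/h.$$
The first term is nonpositive because $D$ is nondecreasing and $\sigma W'(\sigma)\ge0$.

*Claim.* There are $\nu,T_0>0$ such that every solution starting in $\{\frac14\le H\le1\}$ satisfies $\frac14\le H<2$ on $[0,T_0]$ and $\frac14<H<1$ at time $T_0$.

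First let $\nu=0$, so that $H$ is nonincreasing. Suppose a forward solution has $H\equiv1$. Then $D_1=D_0$ along it, this being automatic where $\sigma=0$. It therefore solves $\dot\sigma=D_0$, $\dot h=-h\sigma$. That system has no equilibrium on the curve $H=1$, so the solution traverses the whole curve. But the curve contains points with $\sigma>1$ and $h>K$, where $D_1<D_0$. This is a contradiction.

Thus every solution from $\{H\le1\}$ enters $\{H<1\}$ and stays there. By compactness, all have done so by a common time $T_0$, which we take larger than $\sqrt2\log\frac{K}{K-b}$. By continuous dependence, both upper bounds in the claim hold for small $\nu>0$. Fix such a $\nu$.

Where $H\le\frac12$ we have $|\sigma|\le1$, so $\dot H=\nu D_0^2/h\ge0$. Hence $H\ge\frac14$ throughout. Equality at time $T_0$ would force $H\equiv\frac14$ and $D_0\equiv0$ on $[0,T_0]$. Then $h$ would stay in $[K-b,K]$ while $\log h$ moved at the constant rate $\pm1/\sqrt2$. This contradicts the choice of $T_0$ and proves the claim.

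**Step 2: a lagging coordinate.** This coordinate will keep the gradients independent when $\sigma=0$. On the compact annulus $\{\frac18\le H\le2\}$, the function $q=D_1/h$ is Lipschitz and is nonzero where $\sigma=0$. Choose $\chi>0$ with $\max\{|\sigma|,|q|\}\ge3\chi$ there.

Append the equation $\dot\zeta=Lh(\sigma-\zeta)$ to (11), and put $u=L(\sigma-\zeta)-q$. Almost everywhere,
$$\dot u=-Lhu-\dot q.$$
On the annulus, $|\dot q|$ is bounded independently of $L$. Fix $L$ so large that this bound is at most $\frac12L\chi\min h$. Then $|u(0)|\le\chi$ implies $|u(t)|<\chi$ for $0<t\le T_0$ along the solutions in the claim.

In $(\sigma,h,\zeta)$-space, define the compact sets
$$A'=\{\tfrac14\le H\le1,\ |u|\le\chi\},\qquad N'=\{\tfrac18\le H\le2,\ |u|\le2\chi\}.$$
We have shown:

$(\ast)$ Solutions from $A'$ stay in $\operatorname{int}N'$ on $[0,T_0]$ and lie in $\operatorname{int}A'$ at time $T_0$.

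At a point of $N'$ with $\sigma=\zeta$ we have $|q|\le2\chi$. Therefore
$$\sigma=\zeta\ \Longrightarrow\ |\sigma|\ge3\chi\qquad\text{on }N'.\tag{12}$$

**Step 3: the functions $h$ and $z$.** Write $\theta=(\sigma,a_1,a_2,a_3)$. For small $\varepsilon>0$, set
$$\zeta=\sqrt{L/\varepsilon}\;a_2,\qquad h=\nu\sigma-a_1/\varepsilon+\varepsilon a_3,$$
$$z=z_0+\sigma-W(\sigma)-\frac\varepsilon2(\sigma-a_1)^2-\frac\varepsilon2(\sigma-\zeta)^2-\frac12a_3^2.$$
Then $h$ is affine, $z$ is concave, and
$$f=\big(D(h\,\partial_\sigma z-K),\ h\,\partial_{a_1}z,\ h\,\partial_{a_2}z,\ h\,\partial_{a_3}z\big).$$

We describe sets using the linear coordinates $(\sigma,h,\zeta,a_3)$, while gradients remain those with respect to $\theta$. On $N'\times[-1,1]$ we have $a_1=\varepsilon(\nu\sigma-h+\varepsilon a_3)=O(\varepsilon)$. There the equation $\dot\theta=f(\theta)$ reads
$$\dot\sigma=D_1+O(\varepsilon),\quad \dot h=-h\sigma+\nu D_1+O(\varepsilon),\quad \dot\zeta=Lh(\sigma-\zeta),\quad \dot a_3=-ha_3.$$
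By compactness and Gronwall's inequality, $(\ast)$ persists for small $\varepsilon$ whenever $|a_3(0)|\le1$. Fix such an $\varepsilon$ for which also $|a_1|<3\chi$ on $N'\times[-1,1]$.

After deleting their $\sigma$-components, $\nabla h$ and $\nabla z$ become
$$(-1/\varepsilon,\ 0,\ \varepsilon)\qquad\text{and}\qquad\big(\varepsilon(\sigma-a_1),\ \sqrt{L\varepsilon}\,(\sigma-\zeta),\ -a_3\big).$$
On $N'\times\{0\}$, the second vector is nonzero by (12) and has last entry zero. So the two are independent there. By compactness, (i) holds on $N=N'\times[-2\psi,2\psi]$ for some $0<\psi\le\frac12$.

Put $A=A'\times[-\psi,\psi]$. Since $a_3$ contracts, $(\ast)$ holds for the flow of $f$ with $A,N$ in place of $A',N'$. Let $\Theta$ be a compact convex neighbourhood of the convex hull of $N$ on which $h>0$. Choose $z_0$ so that $z\ge0$ on $\Theta$.

**Step 4: discrete steps.** The field $f$ is bounded and Lipschitz on $\Theta$. Consider a sequence as in (ii), up to its first exit from $N$ or the first index at which $\sum s_t\ge T_0$. By the Euler error estimate, it stays within $O(\xi)$ of the solution from $\theta_0$, evaluated at the elapsed time capped at $T_0$.

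The inclusions in $(\ast)$ have a positive margin by compactness. For small $\xi$, the sequence therefore does not leave $N$, and it is back in $A$ when the elapsed time first reaches $T_0$. Repeating the argument from that index proves (ii). ∎

### B.4 Proofs for Theorems 4.2 and 4.4

Both proofs use one family of problems. Let $k=m-2$, $\bar v\in(0,1)$ and $\varsigma\in\{-1,1\}$. Take the objects of Lemma 5.1, with $K$ and $b$ specified below, and let $\bar\sigma=\max_\Theta|\sigma|$. For small $\eta>0$, define
$$p\propto(\eta^4,\eta,\dots,\eta,1),$$
$$v_1=\eta^2h,\qquad v_2=\dots=v_{m-1}=\bar v+\varsigma\eta\sigma,\qquad v_m=k\eta^2(\bar\sigma-\varsigma\sigma)+\eta^3z/\lambda.$$
These objectives are concave and take values in $[0,1]$. Only $v_m$ is not affine.

By Lemma 5.1(i), at each point of $N$ the directional derivatives of $h,\sigma,z$ can be prescribed freely. Making those of $h$ and $\varsigma\sigma$ positive, and that of $z$ large, increases every objective. Thus $\Gamma>0$ on $N$. Since $\Gamma$ is continuous, this is a concave trap.

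We compute $y$ using the unnormalized $p$. The first ratio is $h/\eta^2$ and the others are $O(1/\eta)$. Hence $M=h/\eta^2$ and $y_1=0$, and
$$Gy=\frac{h}{\eta^2}(k\eta g_2+g_m)-kv_2g_2-v_mg_m=\frac\eta\lambda h\nabla z-\varsigma\eta k\bar v\,\nabla\sigma+O(\eta^2).$$
For $w\in\mathcal W$, let $\bar w\in[0,1]$ be its total weight on objectives $2,\dots,m-1$. Since $g_1$ and $g_m$ are $O(\eta^2)$,
$$\eta^{-1}G(w+\lambda y)=h\nabla z+\varsigma(\bar w-k\lambda\bar v)\nabla\sigma+O(\eta),\tag{13}$$
uniformly on $\Theta\times\mathcal W$.

**Theorem 4.2.** Since $k\lambda>1$, we can choose $\bar v<1$ with $K=k\lambda\bar v>1$. Take $b=1$ and $\varsigma=1$. By (13), the set $\eta^{-1}G(\mathcal W+\lambda y)$ is within Hausdorff distance $O(\eta)$ of the segment that defines $f$. By (2),
$$\eta^{-1}d_t=f(\theta_t)+O(\sqrt\eta).$$
Fix $\eta$ so that this error is at most $\xi/2$. Lemma 5.1(ii) then applies whenever $\alpha_t\le\xi/\eta$. ∎

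**Theorem 4.4.** Choose $\bar v$ and $\varsigma$ so that $K=\varsigma(k\lambda\bar v-\bar w_0)>0$, and take $b=0$. While $\theta_t\in\Theta$, (13) gives $\|d_t\|=O(\eta)$ and
$$\eta^{-1}d_t=f(\theta_t)+O(\eta)+O(\|w_t-w_0\|).\tag{14}$$
Suppose $\theta_0,\dots,\theta_t\in\Theta$ with $t\le T$. Taylor's formula gives
$$\sum_{j<t}\alpha\,G(\theta_j)^\top d_j=v(\theta_t)-v(\theta_0)+O(T\alpha^2\eta^2).$$
The values vary by $O(\eta)$ over $\Theta$, while $T\alpha^2$ and $\beta/\alpha$ are constants. Hence
$$\Big\|\beta\sum_{j<t}G(\theta_j)^\top d_j\Big\|\le C_2\eta,\tag{15}$$
with $C_2$ independent of $\eta$, $t$ and $T$.

Fix $\eta$ so small that $C_2\eta$ is below every entry of $w_0$, and that the error in (14) is at most $\xi$ whenever $\|w_t-w_0\|\le C_2\eta$. Let $T$ be large enough that $\alpha\eta\le\xi$. Let $J$ be the orthogonal projection onto $\mathbf 1^\perp$. We prove by induction that
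$$\theta_t\in N,\qquad w_t=w_0-\beta J\sum_{j<t}G(\theta_j)^\top d_j.$$

Assume this up to some $t<T$. Then (15), (14) and Lemma 5.1(ii) give $\theta_{t+1}\in N$. By (15) at $t+1$, the point $w_t-\beta JG(\theta_t)^\top d_t$ is within $C_2\eta$ of $w_0$, so it lies in $\mathcal W$. This point is the projection of $w_t-\beta G(\theta_t)^\top d_t$ onto the affine hull of $\mathcal W$. It therefore equals $w_{t+1}$, which completes the induction. ∎

### B.5 Proof for Theorem 4.3

Apply Lemma 5.1 with $K=1$ and $b=0$, so that $f=h\nabla z-\nabla\sigma$. Its objects do not depend on $m$ or $p$, and all constants below are absolute. Let $h_-$ and $h_+$ be the minimum and maximum of $h$ on $\Theta$. Put
$$\bar v=\frac{h_-}{2h_+},\qquad \bar\sigma=\max_\Theta|\sigma|,\qquad k=\Big\lfloor\frac{m-1}{2}\Big\rfloor\ge\frac{m-2}{2}.$$
Define $v_1=h/h_+$ and, for $i=2,4,\dots,2k$,
$$v_i=\bar v+\eta\sigma,\qquad v_{i+1}=\frac{\eta}{p_{i+1}}\big(p_i(\bar\sigma-\sigma)+p_1\bar vh_+z\big).$$
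If $m$ is even, set the remaining objective to $v_m=\eta^2(p_1/p_m)v_1$.

All objectives are concave, and $\Gamma>0$ on $N$ by Lemma 5.1(i), as before. Because $p$ is sorted, all ratios of its entries in these formulas are at most $1$. For $\eta$ below an absolute constant, $0\le v_j\le v_1\le1$ for every $j$. Hence $M=v_1/p_1$ and $y_1=0$.

Each pair contributes
$$y_ig_i+y_{i+1}g_{i+1}=M(p_ig_i+p_{i+1}g_{i+1})-v_ig_i-v_{i+1}g_{i+1}=\eta\bar v\,f+O(\eta^2).$$
An unpaired objective contributes $O(\eta^2)$, because $y_m\le p_m/p_1$. Every $g_j$ is $O(1)$, so $Gw=O(1)$ for all $w\in\mathcal W$. Therefore
$$Gy=k\eta\bar v\,\big(f+O(\eta)\big),\qquad \frac{G(w+\lambda y)}{\lambda k\eta\bar v}=f+O(\eta)+O\Big(\frac1{\lambda k\eta}\Big).$$

By Lemma 5.1(i), $\min_N\|f\|>0$. Fix $\eta\le\xi$ so that the $O(\eta)$ terms are smaller than both $\xi/2$ and this minimum. Then $\min_N\|Gy\|>0$.

Next choose $C_0$ so that the last error term is at most $\xi/2$ whenever $\lambda k\ge C_0/2$. This holds for all $\lambda_t\ge C_0/(m-2)$. If $\alpha_t\le1/(m\lambda_t)$, the effective step $s_t=\alpha_t\lambda_tk\eta\bar v$ is at most $\xi$. Lemma 5.1(ii) completes the proof. ∎
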